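# A Short Proof that Adaptive Weighted Rejection Sampling Is Properly Weighted

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive weighted rejection sampling (AWRS; Lipkin et al., 2025) draws a token from a language model subject to a constraint, without checking the whole vocabulary. Its main guarantee is that the token is an exact sample and that the accompanying weight is a proper importance weight, hence an unbiased estimate of the probability of the constraint. The existing proof sets up two levels of auxiliary-variable inference and cancels three densities over execution traces against one another. We give a proof of a few lines that computes no trace probability. It uses two facts: (i) a rejection loop with $n$ rejections makes $n+1$ draws, and (ii) an acceptance leaves the state of the sampler unchanged. We also derive the exact expected runtime in one paragraph, and show that the correctness argument extends to any number of loops and any rule for removing invalid tokens after a rejection.

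## 1 Introduction

When a language model has to produce a valid program, query, or molecule, it is common to enforce the constraint one token at a time. Doing so distorts the distribution over complete strings. Sequential Monte Carlo (SMC) can correct the distortion if it is given, at each step, the total probability $Z$ of the permitted tokens or a suitable estimate of it.

Lipkin et al. (2025) introduced **adaptive weighted rejection sampling** (**AWRS**) to supply both the token and the estimate. The algorithm draws tokens, removing each one that it rejects, until it has accepted twice. It returns the first accepted token with the weight

$$
\widehat Z=\frac{\text{probability mass remaining at the first acceptance}}{\text{total number of rejections}+1}.
$$

Their main theorem (their Prop. 3, proved in a stronger form in their App. D) says that this pair is exact and properly weighted. The apparent difficulty is that every rejection renormalizes the proposal. The probability of a run is therefore a product whose factors depend on the order of the rejections. The original proof handles these products within recursive auxiliary-variable inference (RAVI; Lew et al., 2022).

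We show that the products never need to be written down. This paper contributes the following:

- **A short proof of the main theorem.** We obtain exactness, unbiasedness, and proper weighting by conditioning on the set of tokens rejected so far (Prop. 1). The whole proof is App. A, which uses no outside result.
- **A short runtime analysis.** We recover the exact expected number of constraint evaluations by following one invalid token through the entire run (Prop. 2).
- **One argument with or without adaptation.** The same reasoning gives a weight for any number of loops and any removal rule (Prop. 3). Both AWRS and the non-adaptive sampler of Lipkin et al. are special cases.

## 2 Background

**The local posterior.** Let $p_0$ be a distribution on a finite vocabulary $\mathcal V$, and let $\mathcal C\subseteq\mathcal V$ be the set of valid tokens. Assume that $Z:=p_0(\mathcal C)>0$. The target distribution is

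$$
p(y):=\frac{p_0(y)\,\mathbf 1\{y\in\mathcal C\}}{Z}.
$$

**Proper weighting.** A random pair $\langle x,\widehat Z\rangle$ is **properly weighted** if

$$
\mathbb E\big[\widehat Z f(x)\big]=Z\sum_{y}p(y)f(y)\qquad\text{for every } f\colon\mathcal V\to\mathbb R.
$$

This is the condition that permits its use as a proposal in SMC (Naesseth et al., 2015). Taking $f=1$ gives $\mathbb E[\widehat Z]=Z$.

**Adaptive rejection loops.** Adaptive rejection sampling (Gilks & Wild, 1992; Mansinghka et al., 2009) improves its proposal as it rejects. Here its state is the set $R\subseteq\mathcal V\setminus\mathcal C$ of tokens rejected so far, and the **remaining mass** is $m(R):=1-p_0(R)\ge Z$. A **loop** started at $R$ repeats the following step with fresh randomness:

> Draw $y\notin R$ with probability $p_0(y)/m(R)$. If $y\in\mathcal C$, accept $y$ and stop. Otherwise, add $y$ to $R$.

The loop **visits** each set at which it makes a draw, and it **ends** at the last of these. It stops after at most $|\mathcal V\setminus\mathcal C|+1$ draws.

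## 3 Our Argument

The idea is to regard a run of two loops as a single loop into which one extra acceptance has been inserted.

### 3.1 Warm-up: Two Loops without Adaptation

Suppose for the moment that rejected tokens are not removed. A single loop then has $n$ rejections with probability $g(n)=(1-Z)^nZ$. An extra acceptance can be inserted before any of its $n+1$ draws, and each insertion multiplies the probability by $Z$. Two loops therefore have $n$ rejections in total with probability $(n+1)\,Z\,g(n)$. The weight $1/(n+1)$ cancels the number of insertion points, so its mean is $Z\sum_n g(n)=Z$.

The last step used only that the probabilities $g(n)$ sum to one. This is what lets the argument survive adaptation.

### 3.2 Adaptive Weighted Rejection Sampling (AWRS)

**Definition 1** (Lipkin et al., 2025, Def. 2). AWRS generates $\langle x,\widehat Z\rangle$ in three steps.

1. Run a loop from $\varnothing$. Let $x$ be the token it accepts and $R_0$ the set at which it ends.
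2. Run a second loop from $R_0$. Let $R_1$ be the set at which it ends.
3. Return $x$ and $\displaystyle\widehat Z:=\frac{m(R_0)}{|R_1|+1}$.

In the original notation, $m(R_0)=1-\psi_0$ and $|R_1|=n_0+n_1$. The token $x$ is not removed, so the second loop may accept it again.

**Proposition 1** (Main theorem). *The output of AWRS satisfies $x\sim p$ and is properly weighted. In particular, $\mathbb E[\widehat Z]=Z$.* (App. A)

Each part of the weight has one job. Inserting an acceptance at $R$ now costs a factor $Z/m(R)$, and the numerator restores this factor to $Z$. The inserted acceptance changes no state, so the run continues just as a single loop would have. The denominator then cancels the number of insertion points, as in the warm-up.

Lipkin et al. analyze runtime in the more general setting of $L+1$ loops, each started where the previous one ended. AWRS is the case $L=1$. For $y\notin\mathcal C$, let $\pi_y:=p_0(y)/(p_0(y)+Z)$.

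**Proposition 2.** *The number $T$ of draws, and hence of constraint evaluations, in $L+1$ consecutive adaptive loops satisfies*

$$
\mathbb E[T]=L+1+\sum_{y\notin\mathcal C}\Big(1-(1-\pi_y)^{L+1}\Big)\;\le\;(L+1)\Big(1+\sum_{y\notin\mathcal C}\pi_y\Big).
$$

(App. B)

This is their Prop. 4, in the exact form derived in their App. G.2.

### 3.3 More Loops and Other Removal Rules

The proof of Prop. 1 never asks which invalid token is drawn next, so the sampler can be given more freedom. A **removal rule** assigns to each finite list $r$ of rejected tokens a set $D(r)\subseteq\mathcal V\setminus\mathcal C$. When the rejections so far are $r$, the sampler draws $y\notin D(r)$ with probability $p_0(y)/m(r)$, where $m(r):=1-p_0(D(r))$.

**Definition 2.** Fix a removal rule and an integer $L\ge1$.

1. Run loops $0,1,\dots,L$, starting from the empty list and carrying the list from each loop to the next.
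2. Let $x$ be the token accepted by loop $0$, let $M_j$ be the value of $m$ when loop $j$ accepts, and let $n$ be the total number of rejections.
3. Return $x$ and $\displaystyle\widehat Z_L:=\frac{M_0+\dots+M_{L-1}}{n+L}$.

**Proposition 3.** *The output of Def. 2 satisfies $x\sim p$ and is properly weighted.* (App. C)

Removing exactly the rejected tokens, with $L=1$, gives AWRS. Removing nothing gives the weight $L/(n+L)$ of weighted rejection sampling. In that case each loop has geometric length, so $\mathbb E[T]=(L+1)/Z$. These are Props. 1 and 2 of Lipkin et al. A rule may also remove many tokens at once, as when a single rejection reveals that every token with a certain prefix is invalid.

## 4 Discussion

**The Proof Needs No Trace Densities.** The original argument first proves a proper-weighting result for two-level RAVI, under an absolute continuity condition. It then defines a proposal, a meta-proposal, and a meta-meta-proposal on lists of distinct tokens, expands each as a product, and matches their renormalization factors. None of these steps occurs in App. A. Everything before the first acceptance is absorbed into a number $a(R)$, and everything after it into a number $b(R)$. Neither is evaluated, because all we need is $\sum_R a(R)b(R)=1$.

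**What Is Inherited.** The algorithm, its weight, and the statements of Props. 1 and 2 are due to Lipkin et al. So is the reading of $1/(n+1)$ as a uniform choice of position within a loop, which appears as the split point of their meta-proposal. Our contribution is to compare one loop with two at a single state, using the Markov property. This replaces the density calculation and shows why the removal rule is irrelevant. We do not treat the early-stopping variants in their App. H.

## 5 Related Work

The closest work is Lipkin et al. (2025), whose argument builds on Lew et al. (2022). It is the only earlier proof of Prop. 1 that we know. Lipkin et al. also give a second proof for their non-adaptive sampler. That proof rests on the negative binomial distribution, which no longer describes the number of draws once tokens are removed.

Without adaptation, the estimator $L/(n+L)$ goes back to Haldane (1945), and our warm-up is a classical path count of the kind used by Girshick et al. (1946). Drawing one extra success and dividing by the number of trials minus one also underlies the alive particle filter (Jasra et al., 2013) and particle filtering with rejection control (Kudlicka et al., 2019). Sherlock et al. (2026) give a variant with bounded work. In these methods the trials within a step are identically distributed, which is not so in AWRS. Weighting each of several occurrences by the reciprocal of their number, as in our Eq. (1), is a standard device, familiar for example from estimators for the size of a union (Karp et al., 1989).

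Parys et al. (2026) apply adaptive rejection to whole strings and remove many invalid prefixes at a time. Their sampler also updates its proposal after an acceptance, which Def. 2 does not allow.

## 6 Conclusion

AWRS is properly weighted because its second loop behaves exactly as the first would have behaved had it carried on from the same state. The numerator of the weight undoes the renormalization at the first acceptance, and the denominator counts the places where that acceptance could have occurred. No other information about the distribution of the rejections is needed.

## A Proof for §3.2 (AWRS)

**Proposition 1.** *The output of AWRS satisfies $x\sim p$ and is properly weighted. In particular, $\mathbb E[\widehat Z]=Z$.*

*Proof.* For $R\subseteq\mathcal V\setminus\mathcal C$, define:

- $a(R)$, the probability that the first loop visits $R$;
- $b(R)$, the mean of $1/(|R'|+1)$, where $R'$ is the set at which a loop started at $R$ ends.

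The first loop visits exactly $|R_0|+1$ sets, and on arriving at $R$ it continues as a loop started at $R$. Hence

$$
1=\mathbb E\left[\sum_R\frac{\mathbf 1\{\text{the first loop visits }R\}}{|R_0|+1}\right]=\sum_R a(R)\,b(R). \tag{1}
$$

Fix $y\in\mathcal C$. The first loop accepts $y$ at $R$ precisely when it visits $R$ and draws $y$ there, so

$$
\Pr[R_0=R,\;x=y]=a(R)\,\frac{p_0(y)}{m(R)}. \tag{2}
$$

Summing over $R$ shows that $\Pr[x=y]$ is proportional to $p_0(y)$ on $\mathcal C$. Thus $x\sim p$.

Given the event in (2), the second loop is also a loop started at $R$, so $\widehat Z$ has conditional mean $m(R)\,b(R)$. By (2) and then (1),

$$
\mathbb E\big[\widehat Z\,\mathbf 1\{x=y\}\big]=\sum_R a(R)\,\frac{p_0(y)}{m(R)}\cdot m(R)\,b(R)=p_0(y).
$$

Multiplying by $f(y)$ and summing over $y\in\mathcal C$ gives proper weighting. ∎

## B Runtime Analysis

**Proposition 2.** *For $L+1$ consecutive adaptive loops,*

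$$
\mathbb E[T]=L+1+\sum_{y\notin\mathcal C}\Big(1-(1-\pi_y)^{L+1}\Big)\;\le\;(L+1)\Big(1+\sum_{y\notin\mathcal C}\pi_y\Big).
$$

*Proof.* There are $L+1$ accepted draws, and each invalid token is drawn at most once. Fix $y\notin\mathcal C$ and consider only the draws that land in $\mathcal C\cup\{y\}$. Until $y$ is drawn, no member of this set has been removed. Each such draw therefore lands in $\mathcal C$ with probability $Z/(Z+p_0(y))=1-\pi_y$, whatever happened before it.

The token $y$ is never drawn exactly when this happens $L+1$ times in a row, which has probability $(1-\pi_y)^{L+1}$. Linearity of expectation gives the equality, and Bernoulli's inequality gives the bound. ∎

## C Proof for §3.3 (More Loops and Other Removal Rules)

**Proposition 3.** *The output of Def. 2 satisfies $x\sim p$ and is properly weighted.*

*Proof.* We repeat App. A with lists in place of sets. Each draw is accepted with probability $Z/m(r)\ge Z$, so every loop ends almost surely. All sums below are countable and have nonnegative terms. For $0\le j<L$ and a list $r$, define:

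- $a_j(r)$, the probability that loop $j$ makes a draw when the list is $r$;
- $b_j(r)$, the mean of $1/(|r'|+L)$, where $r'$ is the list after $L-j$ consecutive loops started from $r$.

Let $r^*$ be the list at the end of loop $L-1$. Loops $0,\dots,L-1$ make $|r^*|+L$ draws, each at a different pair $(j,r)$. On arrival at $(j,r)$, exactly $L-j$ of these loops remain to be completed. As in (1),

$$
\sum_{j<L}\sum_r a_j(r)\,b_j(r)=1. \tag{3}
$$

Loop $j$ accepts at $r$ with probability $a_j(r)Z/m(r)$. It is then followed by loops $j+1,\dots,L$, which are again $L-j$ loops started from $r$. Therefore

$$
\begin{aligned}
\mathbb E[\widehat Z_L]
&=\sum_{j<L}\mathbb E\left[\frac{M_j}{n+L}\right] &&\text{[Def. 2]}\\
&=\sum_{j<L}\sum_r a_j(r)\,\frac{Z}{m(r)}\cdot m(r)\,b_j(r) &&\text{[Condition on where loop } j \text{ accepts]}\\
&=Z. &&\text{[Eq. (3)]}
\end{aligned}
$$

Finally, loop $0$ accepts the token $y$ at $r$ with probability $\big(a_0(r)Z/m(r)\big)\cdot p(y)$. So $x\sim p$, independently of the list at which loop $0$ ends. The weight is a function of that list and of the fresh randomness in the later loops, so it too is independent of $x$. Hence

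$$
\mathbb E\big[\widehat Z_L f(x)\big]=\mathbb E[\widehat Z_L]\;\mathbb E[f(x)]=Z\sum_y p(y)f(y). \qquad ∎
$$
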